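# Worst-case multiple-rule bias: the exact asymptotic constant for even and for large odd numbers of rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Reporting the smallest of $m$ estimated errors flatters the winning classification rule. Yousefi *et al*. (2011) proved that, for unbiased error estimators, this bias tends to zero when the estimates are averaged over $K\to\infty$ independent datasets. They left the rate open. Maximal inequalities give its order, and the recently proved simplex inequality for Gaussian maxima bounds its constant. That bound is not attained when $m$ is odd.

**Results:** For independent datasets and unbiased estimators with values in $[0,1]$, the worst-case bias is $\beta_m/\sqrt K+O(m^{5/2}/K)$, where $\beta_m$ solves a Gaussian extremal problem over the covariance matrices of random signs. For even $m$, the value of $\beta_m$ follows from the simplex inequality. Our main result determines $\beta_m$ and all extremal covariances for every sufficiently large odd $m$. The worst case is then not symmetric in the rules: it is a pyramid with one exceptional rule. We also evaluate $\beta_3$. For the finitely many remaining odd $m$, whose number we do not compute, $\beta_m$ is located within a factor $(1-m^{-2})^{-1/2}$.

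## 1 INTRODUCTION

When several classification rules and error estimators are tried on the same data, the smallest estimated error tends to be optimistic. Boulesteix and Strobl (2009) measured this effect empirically, and Yousefi *et al*. (2011) analyzed it under the name 'multiple-rule bias'. The latter authors recommend averaging over $K$ datasets. Their theorem states that the resulting bias $B(m,n,K)$, for $m$ models and sample size $n$, tends to zero if the estimators are unbiased. It does not say how large $K$ must be.

General results give the order of the bias. The sub-Gaussian maximal inequality yields $|B|\le\sqrt{2\log m/K}$; see Russo and Zou (2016) for an information-theoretic refinement. Basu and Kuchibhotla (2025) find the worst-case expected maximum of an average of bounded vectors up to constant factors. Sharp bounds in terms of variances alone are given by Aven (1985) and Viakhirev *et al*. (2026), but these grow like $\sqrt m$ in the present setting.

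The closest earlier work is Mulgund (2026), which proves that the regular simplex maximizes the expected maximum of $m$ Gaussian variables with unit variances. Let $w_m$ be the expected maximum of $m$ independent standard normals. Together with the central limit theorem, Mulgund's inequality lowers the asymptotic constant $\sqrt{2\log m}$ to $\sqrt{m/(m-1)}\,w_m$. This is the best bound that we know to follow from the literature.

Our interest is in the exact constant. A variable in $[-1,1]$ has variance one only if it is a fair sign, and the simplex covariance requires the $m$ variables to sum to zero. An odd number of signs cannot do so, and a different Gaussian inequality is needed. The natural guess is that the signs should be as balanced as possible and exchangeable. We show that this guess is right for $m=3$ and wrong for every large odd $m$, and in the latter case we find the extremal covariance exactly.

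## 2 SYSTEMS AND METHODS

### 2.1 Bias after averaging

We use the setting of Yousefi *et al*. (2011). There are $r$ classification rules and $s$ error estimators, forming $m=rs\ge2$ models. For $k=1,\dots,K$, a sample of size $n$ is drawn from a feature-label distribution $F_k$. On this sample, rule $i$ designs a classifier with true error $\varepsilon_{\rm true}^{i,k}$, and estimator $j$ reports $\varepsilon_{\rm est}^{i,j,k}\in[0,1]$.

We call such an experiment *admissible* if the $K$ samples, with any internal randomization, are independent and $E\varepsilon_{\rm est}^{i,j,k}=E\varepsilon_{\rm true}^{i,k}$ for all $i,j,k$. The dependence among models is arbitrary.

Let $(i_{\min},j_{\min})$ minimize $K^{-1}\sum_k\varepsilon_{\rm est}^{i,j,k}$, and denote the minimum by $\varepsilon_{\rm est}^{\min}(K)$. Put $T^i=K^{-1}\sum_kE\varepsilon_{\rm true}^{i,k}$. The minimum can be compared with the errors of the selected classifiers or with the expected error of the selected rule:

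$$
B=E\Big[\varepsilon_{\rm est}^{\min}(K)-\frac1K\sum_{k}\varepsilon_{\rm true}^{i_{\min},k}\Big],\qquad
B^\circ=E\big[\varepsilon_{\rm est}^{\min}(K)-T^{i_{\min}}\big].\tag{1}
$$

Equation (10) of Yousefi *et al*. (2011) can be read in either way, so we treat both.

### 2.2 Covariance matrices of random signs

For a covariance matrix $V$, let $W(V)=E\max_iG_i$, where $G\sim N(0,V)$. This number depends only on the variances of the differences $G_i-G_j$. By Jensen's inequality, it is nondecreasing in the positive semidefinite order. Define

$$
\mathcal C_m=\big\{E[\zeta\zeta^T]:\ \zeta\text{ a random vector in }\{-1,1\}^m\big\},\qquad
\beta_m=\max_{\Sigma\in\mathcal C_m}W(\Sigma).\tag{2}
$$

The set $\mathcal C_m$ is the cut polytope (Deza and Laurent, 1997). Three of its points are relevant.

*Simplex.* For even $m$, take $\zeta$ uniform subject to $\sum_i\zeta_i=0$. Its covariance $\Sigma^\triangle$ has off-diagonal entries $-1/(m-1)$, and $W(\Sigma^\triangle)=\sqrt{m/(m-1)}\,w_m$.

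*Exchangeable signs.* For odd $m$, every $\Sigma\in\mathcal C_m$ satisfies

$$
\mathbf 1^T\Sigma\mathbf 1=E\Big(\sum_i\zeta_i\Big)^2\ge1.\tag{3}
$$

Take $\zeta$ uniform subject to $|\sum_i\zeta_i|=1$. The off-diagonal entries are then $-1/m$, and $W=\sqrt{1+1/m}\,w_m$. By (3), no exchangeable sign vector does better.

*Pyramid.* For odd $m$, take $\zeta$ uniform subject to $2\zeta_1+\zeta_2+\dots+\zeta_m=0$. Its covariance $\Pi_m$ has unit diagonal and

$$
(\Pi_m)_{1j}=-\frac2{m-1},\qquad(\Pi_m)_{ij}=-\frac{m-5}{(m-1)(m-2)}\qquad(i,j\ge2,\ i\ne j).\tag{4}
$$

Comparing variances of differences gives, with $Z_i$ independent standard normals,

$$
W(\Pi_m)=\sqrt{\frac{m+1}{(m-1)(m-2)}}\;E\max\big\{\sqrt{m-1}\,Z_1,\ \sqrt{m-3}\,Z_2,\dots,\sqrt{m-3}\,Z_m\big\}.\tag{5}
$$

We use the same formulas to define $\Sigma^\triangle$ and $\Pi_m$ for $m$ of either parity.

## 3 RESULTS AND DISCUSSION

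All proofs are in Appendix A.

### 3.1 The rate of convergence

**THEOREM 1.** *There is an absolute constant $C$ such that, for all $m,n\ge2$ and $K\ge1$,*

$$
\Big|\sup|B|-\frac{\beta_m}{\sqrt K}\Big|+\Big|\sup|B^\circ|-\frac{\beta_m}{2\sqrt K}\Big|
\le C\min\Big\{\frac{m^{5/2}}K,\ \Big(\frac{\log m}K\Big)^{2/3}\Big\}.\tag{6}
$$

*The suprema are over all admissible experiments with $rs=m$. The statement remains true if they are restricted to $s=1$, leave-one-out estimation and $F_1=\dots=F_K$.*

Since $\beta_m$ has order $\sqrt{\log m}$, the relative error in (6) tends to zero whenever $\log m=o(K)$. Theorem 1 rests on standard Gaussian approximation techniques. Its role is to reduce the problem to the evaluation of $\beta_m$.

### 3.2 The exact constant

**THEOREM 2.** *There is an absolute constant $m_0$ for which the following hold.*

(a) *If $m$ is even, then $\beta_m=\sqrt{m/(m-1)}\,w_m$.*

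(b) *If $m$ is odd, then $\sqrt{1+1/m}\,w_m\le\beta_m<\sqrt{m/(m-1)}\,w_m$. The lower bound is attained for $m=3$, where $\beta_3=\sqrt{3/\pi}$.*

(c) *If $m\ge m_0$ is odd, then $\beta_m=W(\Pi_m)$, as given by (5). Up to a permutation of the indices, $\Pi_m$ is the only maximizer in (2). As $m\to\infty$ through odd values,*

$$
\beta_m=\sqrt{1+\frac1m}\;w_m\Big(1+(1+o(1))\frac{\log m}{m^3}\Big).\tag{7}
$$

Part (a) and the upper bound in (b) are immediate from Mulgund (2026). The main contribution is (c). It follows from the next inequality, which to our knowledge is new.

**THEOREM 3.** *Let $m\ge m_0$, of either parity. Every $m\times m$ correlation matrix $\Sigma$ with $\mathbf 1^T\Sigma\mathbf 1\ge1$ satisfies $W(\Sigma)\le W(\Pi_m)$. Equality holds exactly when $\Sigma=\Pi_m$ up to a permutation of the indices.*

Thus, for large odd $m$, the single parity constraint (3) accounts for the whole loss from replacing Gaussian variables by signs. Geometrically, among $m\geq m_0$ unit vectors in $\mathbb R^m$ whose centroid is at distance at least $1/m$ from the origin, a pyramid over a regular simplex has the convex hull of greatest mean width. A loss of symmetry under a different constraint, on average energy, is known from Steiner (1994).

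### 3.3 Structure of the worst case

**COROLLARY.** *Fix an odd $m\ge m_0$. Suppose that $\sqrt K|B|\to\beta_m$ along a sequence of admissible experiments with $K\to\infty$. Then the covariance matrix of the $m$ deviations $\varepsilon_{\rm est}^{i,j,k}-\varepsilon_{\rm true}^{i,k}$, averaged over $k$, converges to $\Pi_m$ after the models are suitably relabeled for each $K$.*

The proof of Theorem 3 explains the exceptional model. The exchangeable covariance is equivalent, for the purpose of computing $W$, to independent Gaussians with equal variances. For large $m$, making the variances unequal increases $W$ at second order, and positive semidefiniteness limits how unequal they can be. The second-order gain is the same in all such directions. The third-order term breaks the tie in favor of enlarging a single variance.

### 3.4 Concluding remarks

For even $m$, for $m=3$ and for all large odd $m$, the convergence theorem of Yousefi *et al*. (2011) now has a rate whose leading constant is explicit and cannot be lowered. The parity effect is numerically small: for large odd $m$, the constant is below the simplex bound by a relative amount asymptotic to $1/(2m^2)$.

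We have not computed $m_0$, and for odd $m$ with $5\le m<m_0$ we prove only Theorem 2(b). Also, the rules that attain the worst case are deliberately unstable. They show what can be guaranteed from unbiasedness alone, and stable rules may have much smaller bias.

## APPENDIX A

Lemmas A.1 and A.2 give Theorem 1. For Theorem 3, Lemmas A.3 and A.4 confine every maximizer to a small neighborhood of the exchangeable covariance, and Lemmas A.5–A.7 solve the problem there.

Throughout, $L=\log m$. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line. For matrices and tensors, $\|\cdot\|$ is the Frobenius norm; for derivatives it is the induced multilinear norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. Asymptotic notation refers to $m\to\infty$.

We need one standard estimate. For a fixed integer $p\ge1$ and a fixed monic polynomial $Q$ of degree $j$,

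$$
\int Q\,\varphi^p\Phi^{m-p}\ \sim\ \int|Q|\,\varphi^p\Phi^{m-p}\ \sim\ (p-1)!\,(2L)^{(j+p-1)/2}m^{-p}.\tag{A.1}
$$

Indeed, let $Z_{(p)}$ be the $p$-th largest of $m$ independent standard normals, and put $\lambda=\varphi/(1-\Phi)$. The first integral equals

$$
\frac{(p-1)!\,(m-p)!}{m!}\,E\big[Q(Z_{(p)})\lambda(Z_{(p)})^{p-1}\big].
$$

Here $Z_{(p)}/\sqrt{2L}\to1$ in probability, with bounded moments of every order. Also $\lambda(c)\le1+|c|$, and $\lambda(c)\sim c$ as $c\to\infty$. The second integral is treated in the same way.

### A.1 Reduction to a Gaussian problem

The first lemma uses the smooth maximum of Chatterjee (2005) and the Slepian–Stein interpolation, as in Chernozhukov *et al*. (2013). See Chernozhukov *et al*. (2026) for recent bounds on distribution functions.

**LEMMA A.1.** *Let $\xi_1,\dots,\xi_K$ be independent centered vectors in $[-2,2]^m$, with sum $S$ and $V=\operatorname{Cov}S$. Then*

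$$
|E\max_iS_i-W(V)|\le C\min\{m^{5/2},\ K^{1/3}L^{2/3}\}.
$$

PROOF. We may assume that $V$ is invertible, by adding one summand of arbitrarily small independent signs. Let $G\sim N(0,V)$. For Lipschitz $g$, put $g_t(x)=Eg(x+\sqrt t\,G)$ and $\psi(t)=Eg_t(\sqrt{1-t}\,S)$.

Let $\xi_k'$ be an independent copy of $\xi_k$, and let $U$ be independent and uniform on $[0,1]$. Set

$$
x_k'=\sqrt{1-t}\,(S-\xi_k+\xi_k'),\qquad x_k=\sqrt{1-t}\,(S-\xi_k+U\xi_k).
$$

The heat equation and $E\xi_k=0$ give, for $0<t<1$,

$$
\psi'(t)=\frac12\sum_kE\,\xi_k^T\big(\nabla^2g_t(x_k')-\nabla^2g_t(x_k)\big)\xi_k.\tag{A.2}
$$

First take $g(x)=b^{-1}\log\sum_ie^{bx_i}$. It is within $L/b$ of the maximum, and $\sum_{i,j,l}|\partial_{ijl}g|\le6b^2$. The total error is at most $2L/b+CKb^2$. Choosing $b=(L/K)^{1/3}$ proves the second bound.

Now take $g=\max$. Then $\xi^T\nabla^2g_t(x)\xi=\sum_{i<j}\omega_{ij}(x)(\xi_i-\xi_j)^2$, where $\omega_{ij}(x)$ is $2^{-1/2}$ times the surface integral of the $N(x,tV)$ density over $\{y:y_i=y_j=\max y\}$. Fix $i<j$ and write

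$$
\sigma^2=\operatorname{Var}(S_i-S_j),\qquad z=\frac{x_i-x_j}{\sigma\sqrt t},\qquad|u|_*^2=u^TV^{-1}u.
$$

Enlarging the domain of integration to the hyperplane $y_i=y_j$ yields

$$
\omega_{ij}(x)\le\frac{\varphi(z)}{\sigma\sqrt t},\qquad
|\partial_u\omega_{ij}(x)|\le\frac{(1+|z|)\varphi(z)}{\sigma t}\,|u|_*.\tag{A.3}
$$

If $x$ equals $\sqrt{1-t}\,(S-\xi_k)$ plus a fixed vector, then

$$
E[(1+|z|)\varphi(z)]\le C(\sqrt t+1/\sigma).
$$

This is trivial if $t\ge1/2$ or $\sigma\le8$. Otherwise the one-dimensional Berry–Esseen theorem bounds the probability that $z$ lies in any unit interval by $C(\sqrt t+1/\sigma)$, and we sum over intervals.

Apply this conditionally on $\xi_k,\xi_k',U$. If $\sqrt t\le1/\sigma$, the first bound in (A.3) shows that the pair $(i,j)$ contributes at most $C/\sqrt t$ to $|\psi'(t)|$. If $\sqrt t>1/\sigma$, the second shows that it contributes at most

$$
\frac C{\sigma\sqrt t}\sum_kE\big[(\xi_{ki}-\xi_{kj})^2(|\xi_k|_*+|\xi_k'|_*)\big]\le C\sqrt{m/t}.
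$$

The last step uses $|\xi_{ki}-\xi_{kj}|\le4$, the Cauchy–Schwarz inequality and $\sum_kE|\xi_k|_*^2=m$. Summing over pairs and integrating in $t$ proves the first bound. □

The construction in the next lemma is in the spirit of the parity example of Kearns and Ron (1999).

**LEMMA A.2.** (i) *If $V$ is an average of covariance matrices of random vectors in $[-1,1]^m$, then $W(V)\le\beta_m$.*

(ii) *For each $\Sigma\in\mathcal C_m$ and $n\ge2$, there is an admissible experiment with $s=1$, leave-one-out estimation and $F_1=\dots=F_K$ such that*

$$
B=2B^\circ=-\frac1KE\max_i\sum_k\zeta_i^k,
$$

*where the $\zeta^k$ are independent centered sign vectors with covariance $\Sigma$.*

PROOF. (i) Given $\xi\in[-1,1]^m$, draw conditionally independent signs $\zeta_i$ with conditional means $\xi_i$. Then $E\zeta\zeta^T$ is $E\xi\xi^T$ with its diagonal raised to one, so $\operatorname{Cov}\xi\preceq E\zeta\zeta^T\in\mathcal C_m$. The claim follows because $\mathcal C_m$ is convex and $W$ is monotone.

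(ii) Choose $\zeta$ with $E\zeta\zeta^T=\Sigma$. Multiplying by an independent fair sign, we may assume $E\zeta=0$. Realize $\zeta$ as a step function $\zeta(u)$ of a uniform point $u\in\mathbb R/\mathbb Z$.

Let the feature $X$ be uniform on $\mathbb R/\mathbb Z$, with label $\chi(X)$, where $\chi$ equals $1$ on one half of the circle and $-1$ on the other. Given a training sample whose features sum to $u$, rule $i$ outputs the classifier

$$
x\mapsto
\begin{cases}
-\zeta_i(u)\chi(x)&\text{if the sample has size }n,\\
\zeta_i(u+x)\chi(x)&\text{otherwise.}
\end{cases}
$$

For a sample of size $n$, the sum $u$ is uniform. The true error is $(1+\zeta_i(u))/2$ and the leave-one-out estimate is $(1-\zeta_i(u))/2$. Both have mean $1/2$. The selected rule maximizes $\sum_k\zeta_i^k$, so (1) gives the claim. □

### A.2 Localization of the maximizers

For $z\in\mathbb R$, put $a=\varphi(z)/\Phi(z)$, $h=z+a$ and $\eta=ah$. Then

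$$
h=E[z-Z\mid Z\le z],\qquad dh/dz=1-\eta=\operatorname{Var}(Z\mid Z\le z)\in(0,1),
$$

and $z\mapsto h$ maps $\mathbb R$ onto $(0,\infty)$. We regard $\eta$ and $v=-\log\Phi(z)-a^2/2$ as functions of $h$. Direct calculation gives

$$
v'=-a,\qquad hv'=-\eta,\qquad v''=\frac\eta{1-\eta},\qquad a=\varphi(h)e^{v+\eta}.\tag{A.4}
$$

Thus $v$ decreases from $+\infty$ to $0$, and

$$
h\varphi(h)\le\eta\le C(1+h)\varphi(h)\quad(h>0),\qquad1-\eta\ge\kappa\quad(h\ge1).\tag{A.5}
$$

The potential $-v$ is taken from Mulgund (2026). Without its last term, inequality (A.6) below follows from the centered product inequality of Milman, Nakamura and Tsuji used in that paper. We need the last term, and we obtain it from the martingale form of the Föllmer construction (Eldan and Mikulincer, 2020; Lehec, 2013). Föllmer processes are also applied to Gaussian correlation inequalities in arXiv:2612.29273.

**LEMMA A.3.** *Let $u_1,\dots,u_m$ be unit vectors with Gram matrix $R$, let $G\sim N(0,R)$, and suppose that $\langle u_i,y\rangle<c$ for all $i$. There is a continuous martingale $Y_t$ with $Y_0=y$ such that each $\langle u_i,Y_t\rangle$ has quadratic variation at most $t$,*

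$$
h_i(t):=\frac{c-\langle u_i,Y_t\rangle}{\sqrt{1-t}}>0\qquad(0\le t<1),
$$

*and*

$$
\log P(\max_iG_i\le c)\ge-\frac{|y|^2}2-\sum_iv(h_i(0))+\frac12\int_0^1E\mathcal D_t\,dt.\tag{A.6}
$$

*Here, with $\eta_i=\eta(h_i(t))$,*

$$
\mathcal D_t=\frac{\sum_{i\ne j}(1-\eta_i)\eta_i\eta_jR_{ij}^2}{1+\sum_l\eta_l}.
$$

PROOF. Put $\lambda_i=\eta_i/(1-\eta_i)$, $M=\sum_i\lambda_iu_iu_i^T$ and $\Gamma=(I+M)^{-1}$. These are smooth functions of $(t,Y)$ as long as $t<1$ and all $h_i>0$, and $0\prec\Gamma\preceq I$. Solve $dY_t=\Gamma\,d\mathsf B_t$ up to the exit time from this domain, where $\mathsf B$ is a standard Brownian motion.

We first show that

$$
\sum_i\eta_i-\operatorname{tr}(M\Gamma)\ge\mathcal D_t.\tag{A.7}
$$

Let $\Lambda=\operatorname{diag}(\lambda_i)$. Let $Q$ have zero diagonal and off-diagonal entries $\sqrt{\eta_i\eta_j}R_{ij}$. The matrices $M$ and $\Lambda^{1/2}R\Lambda^{1/2}$ have the same nonzero eigenvalues, and

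$$
I+\Lambda^{1/2}R\Lambda^{1/2}=(I+\Lambda)^{1/2}(I+Q)(I+\Lambda)^{1/2}.
$$

Hence the left side of (A.7) equals $\sum_i(1-\eta_i)\big[((I+Q)^{-1})_{ii}-1\big]$. The matrix $Q+\operatorname{diag}(\eta_i)$ is positive semidefinite with trace $\sum_l\eta_l$, so $0\prec I+Q\preceq(1+\sum_l\eta_l)I$. Now (A.7) follows from the identity $(I+Q)^{-1}=I-Q+Q(I+Q)^{-1}Q$.

By Itô's formula, (A.4) and (A.7), the drift of $\sum_iv(h_i(t))$ is

$$
\frac{\operatorname{tr}(M\Gamma^2)-\sum_i\eta_i}{2(1-t)}\le-\frac{\|I-\Gamma\|^2+\mathcal D_t}{2(1-t)},
$$

because $\operatorname{tr}(M\Gamma^2)+\|I-\Gamma\|^2=\operatorname{tr}(M\Gamma)$. So $\sum_iv(h_i(t))$ is a nonnegative local supermartingale, and its paths are almost surely bounded. Since $v(0+)=\infty$ and $\Gamma$ is bounded, there is no exit before time $1$. The limit $Y_1$ exists and satisfies $\langle u_i,Y_1\rangle\le c$ for all $i$. Localization and monotone convergence give

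$$
E\int_0^1\frac{\|I-\Gamma\|^2+\mathcal D_t}{2(1-t)}\,dt\le\sum_iv(h_i(0)).\tag{A.8}
$$

Define $\theta_t$ by $\theta_0=y$ and $d\theta_t=(1-t)^{-1}(\Gamma-I)\,d\mathsf B_t$. Then

$$
Y_t=\mathsf B_t+\int_0^t\theta_{t'}\,dt'+(1-t)\theta_t,\qquad
E\int_0^1|\theta_t|^2dt=|y|^2+E\int_0^1\frac{\|I-\Gamma\|^2}{1-t}\,dt<\infty.
$$

The term $(1-t)\theta_t$ converges as $t\to1$, and square integrability of $\theta$ forces its limit to be zero. Thus $Y_1=\mathsf B_1+\int_0^1\theta_t\,dt$.

For an adapted drift $\theta$, the relative entropy of such a vector with respect to the standard Gaussian law is at most $\frac12E\int_0^1|\theta_t|^2dt$ (Lehec, 2013, Proposition 1). It is also at least $-\log P(\max_iG_i\le c)$, by Jensen's inequality and the support of $Y_1$. With (A.8), this proves (A.6). □

From now on, $m$ is sufficiently large. Let $\Sigma$ be any maximizer of $W$ on the compact set of correlation matrices with $\nu:=\mathbf 1^T\Sigma\mathbf 1\ge1$.

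**LEMMA A.4.** $\sum_{i\ne j}(\Sigma_{ij}+1/m)^2\le CL^2/m$.

PROOF. Put $\alpha=m/(m+1)$, $R=\alpha\Sigma+(1-\alpha)\mathbf 1\mathbf 1^T$ and $d=\|R-I\|$. Since $R_{ij}=\alpha(\Sigma_{ij}+1/m)$ for $i\ne j$, it suffices to bound $d$. The correlation matrix with off-diagonal entries $-1/m$ is feasible, so $W(R)=\sqrt\alpha\,W(\Sigma)\ge w_m$.

Write $\Sigma$ as the Gram matrix of unit vectors $p_i$. Let $\bar p=\nu^{-1/2}\sum_ip_i$ and $b_i=\langle p_i,\bar p\rangle\in[-1,1]$. Then $\sum_ib_i=\sqrt\nu\ge1$ and

$$
\sum_i(b_i-1/m)^2\le\sum_ib_i^2\le\|\Sigma\|_{\rm op}\le2(1+d).
$$

For $c\ge2$, put $a=\varphi(c)/\Phi(c)$ and apply Lemma A.3 with

$$
u_i=(\sqrt\alpha\,p_i,\sqrt{1-\alpha}),\qquad y=-a(\sqrt\alpha\,\bar p,\ m\sqrt{1-\alpha}).
$$

Then $|y|^2=ma^2$ and $h_i(0)=c+a+a\alpha(b_i-1/m)\in[c,c+2a]$.

Expand $\sum_iv(h_i(0))$ about $c+a$. The linear term is nonpositive, because $v'<0$ and $\sum_ib_i\ge1$. By (A.5), $v''\le Cc\varphi(c)$ on $[c,\infty)$. Moreover, $v(c+a)+a^2/2=-\log\Phi(c)$. Using $e^x\ge1+x$ in (A.6), we obtain

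$$
P(\max_iG_i\le c)\ge\Phi(c)^m\Big(1-Cc\varphi(c)^3(1+d)+\frac12\int_0^1E\mathcal D_t\,dt\Big).\tag{A.9}
$$

We next bound the last term from below on a short range of thresholds. Define $c_m$ by $\Phi(c_m)=1-1/m$, so that $c_m\asymp\sqrt L$ and $\varphi(c_m)\asymp\sqrt L/m$. Suppose that $c_m\le c\le c_m+L^{-1/2}$ and $t\le1/L$. The variables $X_i=\langle u_i,Y_t-y\rangle$ satisfy $EX_i^2\le1/L$ and $Ee^{xX_i}\le e^{x^2/(2L)}$ for real $x$. Also

$$
|h_i(t)-c_m|\le CL^{-1/2}+2|X_i|.
$$

The function $\log((1+h)\varphi(h))$ is concave and has slope $O(\sqrt L)$ at $c_m$. Hence (A.5) gives $\eta_i\le C(L/m)e^{C\sqrt L|X_i|}$, and so $E\sum_l\eta_l\le CL$.

Fix $i\ne j$. By the Chebyshev and Markov inequalities, with probability at least $1/2$ we have $|X_i|,|X_j|\le3/\sqrt L$ and $\sum_l\eta_l\le CL$. On this event, (A.5) gives $\eta_i,\eta_j\ge\kappa L/m$ and $1-\eta_i\ge\kappa$. Summing over pairs yields $E\mathcal D_t\ge\kappa Ld^2/m^2$. Therefore $\int_0^1E\mathcal D_t\,dt\ge\kappa d^2/m^2$ for these thresholds, where also $\Phi(c)^m\ge1/4$.

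Now integrate (A.9) over $c\ge2$, using (A.1). The range $c<2$ costs at most $\int_{-\infty}^2\Phi^m$, which is exponentially small in $m$. Thus

$$
0\ge w_m-W(R)=\int\big(P(\max_iG_i\le c)-\Phi(c)^m\big)\,dc\ge\frac{\kappa d^2}{m^2\sqrt L}-\frac{CL^{3/2}(1+d)}{m^3}.
$$

Hence $d^2\le CL^2(1+d)/m$, which implies the claim. □

### A.3 The local problem

Let $\mathcal A$ be the linear space of matrices $A=\operatorname{diag}\delta+H$, where $\sum_i\delta_i=0$ and $H$ is symmetric with zero diagonal and zero row sums. On $\mathcal A$ we have

$$
A\mathbf 1=\delta,\qquad\operatorname{tr}A=\mathbf 1^TA\mathbf 1=0,\qquad\|A\|^2=|\delta|^2+\|H\|^2.
$$

For $\|A\|<1$, put $f(A)=W(I+A)$.

**LEMMA A.5.** *There are numbers*

$$
\gamma_2\sim\frac{(2L)^{3/2}}{8m},\qquad\gamma_3\sim\frac{(2L)^{5/2}}{48m},\qquad\gamma_H\sim\frac{(2L)^{3/2}}{4m^2}
$$

*and a smooth function $\mathcal R$ such that, on the open unit ball of $\mathcal A$,*

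$$
f(A)=w_m+\gamma_2|\delta|^2-\gamma_H\|H\|^2+\gamma_3\sum_i\delta_i^3+\mathcal R(A).\tag{A.10}
$$

*For each fixed $C_1$ and all large $m$:*

(i) *if $\|A\|\le C_1L/\sqrt m$, then $|\mathcal R(A)|+|D\mathcal R(A)[A]|\le|\delta|^4+\|A\|^2/m^2$;*

(ii) *uniformly for $\|A\|\le C_1/m$, we have $\|D^j\mathcal R(A)\|=O(m^{j-4})$ for $j=0,1,2$.*

PROOF. Let $g(x)=E\max_i(x_i+Z_i)$ and $T_j=\nabla^jg(0)$. Parseval's identity for Hermite expansions and the Gaussian Poincaré inequality give

$$
\sum_{j\ge1}\|T_j\|^2/j!=\operatorname{Var}(\max_iZ_i)\le1.
$$

The density $\ell$ of $N(0,I+A)$ with respect to $N(0,I)$ is square integrable, and $E\ell(Z+x)=e^{x^TAx/2}$. A second use of Parseval's identity gives

$$
f(A)=w_m+\sum_{k\ge1}f_k(A),\qquad f_k(A)=\frac{\langle T_{2k},A^{\otimes k}\rangle}{2^kk!}.
$$

The $k$-linear form defining $f_k$ has norm at most $\sqrt{(2k)!}/(2^kk!)\le1$.

We need finer information for $k\le6$. An entry of $T_{2k}$ depends only on the partition $\pi$ of its $2k$ positions into blocks of equal indices. Call this entry $g_\pi$, and let the block sizes be $j_1,\dots,j_p$. Differentiate $g(x)=\int[\mathbb 1_{\{c>0\}}-\prod_i\Phi(c-x_i)]\,dc$ and apply (A.1). With ${\rm He}_j$ the monic Hermite polynomials, this gives

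$$
g_\pi=(-1)^{p+1}\int\prod_{l=1}^p{\rm He}_{j_l-1}\cdot\varphi^p\Phi^{m-p}\ \sim\ (-1)^{p+1}(p-1)!\,(2L)^{k-1/2}m^{-p}.\tag{A.11}
$$

Let $S_\pi(A)$ be the sum of $A_{i_1i_2}\cdots A_{i_{2k-1}i_{2k}}$ over all index sequences that are constant on the blocks of $\pi$, with different blocks allowed to share a value. Möbius inversion gives $\langle T_{2k},A^{\otimes k}\rangle=\sum_\pi t_\pi S_\pi(A)$, where $t_\pi-g_\pi$ is a fixed integer combination of the $g_{\pi'}$ with $\pi'$ strictly finer than $\pi$. In particular, $t_\pi\sim g_\pi$.

We claim that $|S_\pi(A)|\le\|A\|^k$ on $\mathcal A$. If the two positions of some factor form a block, or are both singletons, then $S_\pi(A)=0$. Otherwise, sum over the singleton blocks using $A\mathbf 1=\delta$. What remains is a sum of products of $k$ entries of $A$ or $\delta$, in which every index occurs in at least two factors. Sum out these indices one at a time, using $\sum_i\prod_l|x_l(i)|\le\prod_l\|x_l\|_2$, which holds for two or more factors. This proves the claim.

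The partition with one block has $S_\pi=\sum_i\delta_i^k$. Hence, for $3\le k\le6$,

$$
f_k(A)=\gamma_k\sum_i\delta_i^k+O(L^km^{-2}\|A\|^k),\qquad\gamma_k\sim\frac{(2L)^{k-1/2}}{2^kk!\,m}.\tag{A.12}
$$

Also $f_1=0$. For $k=2$, the partitions $\{1,3\}\{2,4\}$ and $\{1,4\}\{2,3\}$ give $S_\pi=\|A\|^2$, and all others give $|\delta|^2$ or $0$. Thus $f_2=\gamma_2|\delta|^2-\gamma_H\|H\|^2$, and (A.11) gives the stated asymptotics.

For (i), use $Df_k(A)[A]=kf_k(A)$, the estimate (A.12), and

$$
\sum_{k\ge7}(k+1)|f_k(A)|\le C\|A\|^7=o(\|A\|^2/m^2).
$$

For (ii), note that $\mathcal R$ is the sum of $\sum_{k\ge4}f_k$ and a cubic form whose norm is $O(L^3/m^2)$, by (A.12) and polarization. Differentiating term by term gives the bounds. □

We now express $\Sigma$ in these coordinates. Let

$$
\tau=\frac{m^2-\nu}{m(m-1)},
$$

the average of $1-\Sigma_{ij}$ over $i\ne j$. Let $N$ have zero diagonal and off-diagonal entries $(1-\Sigma_{ij})/\tau-1$. Put $\delta=2N\mathbf 1/(m-2)$, and $H_{ij}=(\delta_i+\delta_j)/2-N_{ij}$ for $i\ne j$. Then $A=\operatorname{diag}\delta+H$ belongs to $\mathcal A$, and

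$$
1-\Sigma_{ij}=\tau\Big(1+\frac{\delta_i+\delta_j}2-H_{ij}\Big)\quad(i\ne j),\qquad\|N\|^2=\|H\|^2+\frac{m-2}2|\delta|^2.\tag{A.13}
$$

Lemma A.4 gives $\tau\to1$ and $\|N\|^2\le CL^2/m$. Therefore

$$
\|A\|\le CL/\sqrt m,\qquad|\delta|\le CL/m.\tag{A.14}
$$

Conversely, (A.13) associates a symmetric matrix with unit diagonal to every $\tau>0$ and every $A\in\mathcal A$ with $\|A\|<1$. For $y\perp\mathbf 1$, its quadratic form at $\mathbf 1+y$ equals

$$
\nu-\tau(m-2)\langle\delta,y\rangle+\tau\,y^T(I+A)y.
$$

Multiples of the vectors $\mathbf 1+y$ are dense in $\mathbb R^m$. Minimizing over $y$ shows that the matrix is positive semidefinite exactly when

$$
q(A):=\delta^T(I+PAP)^{-1}\delta\le\frac{4\nu}{\tau(m-2)^2},\qquad P=I-\frac{\mathbf 1\mathbf 1^T}m.\tag{A.15}
$$

In that case, comparing variances of differences shows that its value of $W$ is $\sqrt\tau\,f(A)$.

For $\nu=1$ we have $\tau=1+1/m$, and the right side of (A.15) is

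$$
\rho^2:=\frac{4m}{(m+1)(m-2)^2},\qquad\rho\sim\frac2m.
$$

Let $e_1$ be the first coordinate vector. If $H=0$ and $\delta=\theta(e_1-\mathbf 1/m)$ with $\theta>0$, then

$$
q(A)=\frac{(m-1)\theta^2}{m+(m-2)\theta}.\tag{A.16}
$$

This is strictly increasing in $\theta$, and it equals $\rho^2$ at $\theta=2m/((m-1)(m-2))$. Call the corresponding matrix $A^\circ$. Substitution into (A.13), with $\nu=1$, gives exactly $\Pi_m$. In particular, $\Pi_m$ is feasible. Since $\theta=\rho(1+O(1/m))$, Lemma A.5 gives

$$
f(A^\circ)=w_m+\gamma_2\rho^2+\gamma_3\rho^3+O(L^{3/2}m^{-4}).\tag{A.17}
$$

**LEMMA A.6.** *The maximizer $\Sigma$ has $\nu=1$ and $\|A\|\le C/m$. After relabeling, $|\delta-\rho e_1|=o(\rho)$.*

PROOF. By (A.14) and Lemma A.5(i), both $f(A)-w_m$ and $Df(A)[A]$ are $O(L^{7/2}m^{-3})$.

Suppose that $\nu>1$. Then $(1-t)\Sigma+t\Sigma^\triangle$ is feasible for small $t>0$. The pair $(\tau,\tau A)$ is an affine function of the correlation matrix, and $\Sigma^\triangle$ has $A=0$ and $\tau=\tau_0:=m/(m-1)$. The derivative of $W$ along this path at $t=0$ is therefore

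$$
\frac{\tau_0-\tau}{2\sqrt\tau}f(A)-\frac{\tau_0}{\sqrt\tau}Df(A)[A].
$$

This is positive, because $\tau_0-\tau=\nu/(m(m-1))\ge m^{-2}$. The contradiction shows that $\nu=1$.

It follows that $q(A)\le\rho^2$, and hence $|\delta|^2\le(1+\|A\|)\rho^2$. It also follows that $f(A)\ge f(A^\circ)$. Inserting (A.10), Lemma A.5(i) and (A.17) gives

$$
\frac{\gamma_H}2\|H\|^2+\gamma_3\Big(\rho^3-\sum_i\delta_i^3\Big)\le\frac{CL^{3/2}}{m^3}\Big(\|H\|+\frac1m\Big).\tag{A.18}
$$

We have $\sum_i\delta_i^3\le|\delta|^3\le(1+2\|A\|)\rho^3$ and $\gamma_3\rho^3=o(L^{3/2}m^{-3})$. So (A.18) implies $\|H\|^2\le C(\|H\|/m+1/m^2)$, and therefore $\|A\|\le C/m$.

Returning to (A.18), and using $\gamma_3\rho^3\asymp L^{5/2}m^{-4}$, we get $\sum_i\delta_i^3\ge(1-C/L)\rho^3$. On the other hand, $\sum_i\delta_i^3\le|\delta|^2\max_i\delta_i$ and $|\delta|\le(1+o(1))\rho$. Hence one coordinate of $\delta$ is $(1+o(1))\rho$, and the others together have norm $o(\rho)$. □

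The last lemma turns this approximate description into an exact one.

**LEMMA A.7.** *After the relabeling in Lemma A.6, $A=A^\circ$.*

PROOF. Write $q=|\delta|^2+\tilde q$, where $\tilde q(A)=\delta^T[(I+PAP)^{-1}-I]\delta$. On the ball $\|A\|\le C/m$, differentiation of this formula gives, for $X=\operatorname{diag}x+H'\in\mathcal A$,

$$
|D\tilde q(A)[A]|\le\frac C{m^3},\qquad|D^2\tilde q(A)[X,X]|\le C\Big(\frac{|x|\,\|X\|}m+\frac{\|X\|^2}{m^2}\Big).\tag{A.19}
$$

The point $A$ is a local maximizer of $f$ on $\mathcal A$ subject to $q\le\rho^2$. Also $Dq(A)[A]=2|\delta|^2+O(m^{-3})>0$. There is thus a Lagrange multiplier $\mu\ge0$ with

$$
Df(A)=\mu\,Dq(A),\qquad\mu(\rho^2-q(A))=0.
$$

Evaluating the first equation in the direction $A$ gives

$$
2\gamma_2|\delta|^2+3\gamma_3\sum_i\delta_i^3+O(L^{3/2}m^{-4})=\mu\big(2|\delta|^2+O(m^{-3})\big).
$$

By Lemma A.6, this means that

$$
\mu=\gamma_2+\big(\tfrac32+o(1)\big)\gamma_3\rho.\tag{A.20}
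$$

In particular $\mu>0$, so $q(A)=\rho^2$.

Let $A'$ be the image of $A$ under any permutation of the indices that fixes $1$. Since $f$ and $q$ are invariant under permutations, both $A$ and $A'$ are critical points of $f-\mu q$. Put $X=A'-A=\operatorname{diag}x+H'$, and note that $x_1=0$. Every point of the segment from $A$ to $A'$ has norm at most $C/m$, and its diagonal entries other than the first are $o(\rho)$. The cubic term of (A.10) therefore contributes only $o(\gamma_3\rho)|x|^2$ to the second derivative in the direction $X$.

By Lemma A.5(ii), (A.19) and (A.20), at every point of the segment,

$$
\begin{aligned}
m^2D^2(f-\mu q)[X,X]
&\le-(3-o(1))m^2\gamma_3\rho|x|^2-2m^2\gamma_H\|H'\|^2+CL^{3/2}|x|\,\|X\|+C\|X\|^2\\
&\le-\kappa L^{5/2}|x|^2-\kappa L^{3/2}\|H'\|^2+CL^{3/2}|x|\,\|H'\|.
\end{aligned}
$$

The first two terms on the last line total at most $-2\kappa L^2|x|\,\|H'\|$, so for large $m$ the expression is negative unless $X=0$. But the first derivative along the segment vanishes at both ends. Hence $X=0$.

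Thus $A$ is invariant under all permutations that fix $1$. The zero row sums of $H$ force first $H_{1j}=0$ for all $j$, and then $H=0$. Likewise $\delta=\theta(e_1-\mathbf 1/m)$, and $\theta>0$ by Lemma A.6. Since $q(A)=\rho^2$, Equation (A.16) gives $A=A^\circ$. □

### A.4 Completion of the proofs

*Theorem 1.* Let $\xi_k\in[-1,1]^m$ be the centered vector of deviations $\varepsilon_{\rm est}^{i,j,k}-\varepsilon_{\rm true}^{i,k}$, and let $S=\sum_k\xi_k$. Then $KB$ is the expectation of a selected coordinate of $S$, so

$$
-E\max_l(-S_l)\le KB\le E\max_lS_l.\tag{A.21}
$$

The same holds for $2KB^\circ$ when $\xi_k$ is the centered version of the vector $(2\varepsilon_{\rm est}^{i,j,k}-1)_{i,j}$. Lemma A.1, applied to $\pm S$, and Lemma A.2(i) give the upper bounds in (6). Lemmas A.1 and A.2(ii), applied to a maximizer in (2), give the lower bounds. □

*Theorem 3.* The matrix $\Pi_m$ is feasible, and by Lemmas A.6 and A.7 every maximizer equals $\Pi_m$ up to a permutation. □

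*Theorem 2.* Corollary 2.7 of Mulgund (2026) states that a positive semidefinite $V$ with all $V_{ii}\le1$ satisfies $W(V)\le\sqrt{m/(m-1)}\,w_m$, with equality only for $V=\Sigma^\triangle$. The equality case was also obtained by Su *et al*. (2026). With the examples of Section 2.2 and (3), this proves (a) and the inequalities in (b).

For $m=3$, the range of $G$ equals $\frac12\sum_{i<j}|G_i-G_j|$, and its mean is $2W(\Sigma)$. By the Cauchy–Schwarz inequality and (3),

$$
W(\Sigma)=\frac{\sum_{i<j}\sqrt{2(1-\Sigma_{ij})}}{2\sqrt{2\pi}}\le\frac{\sqrt{3(9-\mathbf 1^T\Sigma\mathbf 1)}}{2\sqrt{2\pi}}\le\sqrt{\frac3\pi}.
$$

The exchangeable signs of Section 2.2 attain equality.

For odd $m\ge m_0$, the set $\mathcal C_m$ contains $\Pi_m$ and, by (3), lies in the feasible set of Theorem 3. This proves the first two assertions of (c). Equation (7) follows from (A.17), since $\gamma_2\rho^2/w_m\sim L/m^3$. □

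*The corollary.* Let $V$ be a limit point of the averaged covariance matrices. By (A.21) and Lemma A.1, $W(V)\ge\beta_m$. The deviations are centered, so the proof of Lemma A.2(i) gives a nonnegative diagonal matrix $D$ with $V+D\in\mathcal C_m$. By Theorem 2(c), $V+D=\Pi_m$ after relabeling. Since $\Pi_m$ annihilates $(2,1,\dots,1)^T$ and $V\succeq0$, we must have $D=0$. Every limit point is therefore a relabeling of $\Pi_m$, and compactness completes the proof. □
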